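\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bg}{\bar{\gamma}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title{An Ohm's Law for Backpressure Policies in Networks with Infrequent Energy Harvests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the battery capacity demanded by energy harvesting backpressure depends on the network topology. We consider the hard and soft policies of Calvo-Fullana \emph{et al.}, with zero routing weights. These subtract the battery deficit from the queue differential, reset a queue multiplier when it exceeds a threshold, and size the batteries by that threshold. We show that the battery term makes each node act as a resistor. For any network, any number of flows and i.i.d.\ inputs, we bound the required threshold from both sides in terms of the least power with which a resistive circuit can carry the traffic. The bounds are effective when nodes forward many packets per harvest. In that regime, for one source of rate $a\le1/2$ and harvests that refill the battery, they give an Ohm's law. The battery needed to deliver all but a fraction $\eta\le1/2$ of the traffic is at least of order $aR$ and, for bounded degrees and arrivals, at most of order $aR\log(1/\eta)$. Here $R$ is the effective resistance of the network, the resistance of a node being its mean time between harvests. Finally, for such harvests, a tuned exponential battery price brings the requirement within a logarithmic factor of what any policy needs to carry the traffic.
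\end{abstract}

\begin{IEEEkeywords}
Energy harvesting, backpressure, battery dimensioning, effective resistance.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

A device powered by Energy Harvesting (EH) relies on its battery to bridge the intervals in which no energy arrives. These intervals can be long compared with a packet transmission, so that many packets must be sent on each charge. The battery capacity then becomes a central design parameter (see \cite{ulukus} for a review).

In multi-hop networks, this parameter interacts with routing. Several works adapt the backpressure algorithm \cite{tassiulas} to rechargeable nodes \cite{gatzianas,huang,calvo}. In \cite{huang}, transmissions are charged a price equal to the energy missing from the battery, and batteries of size $O(1/\epsilon)$ are shown to give a utility gap of $O(\epsilon)$ on a fixed network. A variant with a learning phase reduces the size to $O(\log^2(1/\epsilon))$. The same linear price appears in the Stochastic Backpressure (SBP-EH) and Stochastic Soft Backpressure (SSBP-EH) policies of Calvo-Fullana, Ant\'on-Haro, Matamoros and Ribeiro \cite{calvo}. There, a queue multiplier is reset when it exceeds a threshold $\bg$, so that a battery slightly larger than $\bg$ is never overdrawn. The threshold is required to dominate the optimal multipliers of a problem posed in terms of mean rates. For SBP-EH with zero weights and strictly feasible rates these multipliers vanish, and the requirement gives no guidance.

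The effect of topology has mostly been studied without energy constraints. Backpressure can build up queues in proportion to the length of a route \cite{bui}, although on a tandem they stay bounded below a critical load \cite{stolyar}. Quadratic routing costs, which lead to electrical flows, have been placed in the objective by design \cite{ribeiro,banirazi}. To our knowledge, no earlier result bounds the threshold of a policy with a battery price from both sides on a general graph.

In this paper, we show that the threshold is governed by an electrical quantity, even though the objective of SBP-EH is identically zero. Section \ref{sec:model} recalls the policies. Every reset strands packets, so we ask for the threshold that keeps the stranded fraction below a given $\eta$. Section \ref{sec:circuit} associates a resistor with each node. Its characteristic depends on the distribution of the harvest, which a formulation in mean rates does not capture.

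Section \ref{sec:analysis} contains the analysis. For arbitrary networks and flows with independent and identically distributed (i.i.d.) inputs, we bound the threshold above and below by the power dissipated in the circuit. The bounds contain a correction term, which is small when nodes forward many packets per harvest. The lower bound needs only stationary inputs. For a single flow, harvests that refill the battery, and traffic that can be routed with each node busy at most half of the time, we also show that the stranded fraction decays exponentially. Up to a degree factor and a similar correction, the scale of the decay is the largest source voltage. The first bounds build on the quadratic drift method \cite{tassiulas,neely}. The exponential bound uses a nonlinear test function, in the spirit of Moser's method for elliptic equations \cite{moser}.

Section \ref{sec:dimension} derives the Ohm's law for a single source with infrequent, complete recharges. On lattices of side $n$ in one, two and three dimensions, both policies then demand batteries larger than necessary by factors of order $n$, $\log n$ and $1$, respectively. We also show that, with complete recharges, an exponential price leaves only a logarithmic factor on any network. Section \ref{sec:conclusions} concludes the paper.

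\section{System Model}
\label{sec:model}

Consider a directed graph with $N$ nodes and largest in-degree $\Delta\ge1$, and let $\mathcal N_i$ be the set of out-neighbors of node $i$. Each flow $k$ has a set of destinations, at which its packets leave the network. In slot $t$, any other node $i$ generates $a_i^k[t]\in\{0,\dots,\bar a\}$ packets of this flow, with mean $a_i^k$. We write $\ba=\{a_i^k\}$ and $A=\sum_{i,k}a_i^k>0$. A node sends at most one packet per slot, at a cost of one unit of energy.

Node $i$ harvests $e_i[t]\in\{0,1,\dots,\infty\}$ units in slot $t$, and $p_i=\Pr\{e_i[t]>0\}$ is assumed positive. The value $\infty$ stands for a harvest that refills the battery. When $e_i[t]\in\{0,\infty\}$ for all $i$, we speak of \emph{complete recharges}, as in the model of \cite{shaviv}. Unless stated otherwise, the vector of all arrivals and harvests is i.i.d.\ over time, and it is independent of the decisions made up to and including its slot. Its entries may be correlated. Throughout, we use the constants
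\begin{align}
D=\bar a+\Delta,\qquad \kappa=D+2\ge4,\qquad P=\sum_i p_i .
\end{align}
Nodes that are destinations of every flow never transmit, and are omitted from sums over transmitting nodes such as $P$.

\subsection{Backpressure with a Battery Price}

We take the policies of \cite{calvo} with zero routing weights, as in the simulations reported there, and with a common integer threshold $\bg\ge1$. Node $i$ keeps queue multipliers $\gamma_i^k$ and a battery multiplier $\beta_i$, which equals the energy missing from its battery. All of them start at zero, and $\gamma_i^k\equiv0$ at the destinations of flow $k$. The pressures are
\begin{align}
h_{ij}^k=\gamma_i^k-\gamma_j^k-\beta_i,\qquad
H_i=\max_{j\in\mathcal N_i,\,k}\,[h_{ij}^k]^+ .
\label{eq:pressure}
\end{align}
Under SBP-EH, the node transmits on a pair $(j,k)$ of largest pressure if that pressure is positive, with ties broken arbitrarily. Under SSBP-EH, it transmits on $(j,k)$ with probability $\frac12[h_{ij}^k-\nu_i]^+$, where $\nu_i\ge0$ is the least value for which these probabilities sum to at most one. In particular, $\nu_i\ge H_i-2$. Since pressures are integers, both policies have the following properties.
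\begin{itemize}
\item[(P1)] A transmission on $(j,k)$ has $h_{ij}^k\ge\max\{1,H_i-1\}$.
\item[(P2)] The node transmits with probability one if $H_i\ge2$, and with probability at least $1/2$ if $H_i=1$.
\end{itemize}

Let $r_{ij}^k[t]\in\{0,1\}$ be the decisions, and let $r_i=\sum_{j,k}r_{ij}^k$. Define the intermediate values
\begin{align*}
\tilde\gamma_i^k[t]&=\gamma_i^k[t]+a_i^k[t]+\sum_j r_{ji}^k[t]-\sum_j r_{ij}^k[t],\\
\tilde\beta_i[t]&=\beta_i[t]+r_i[t].
\end{align*}
Then the multipliers are updated by
\begin{align}
\gamma_i^k[t+1]&=\tilde\gamma_i^k[t]-z_i^k[t],\label{eq:gamma}\\
\beta_i[t+1]&=\bigl[\tilde\beta_i[t]-e_i[t]\bigr]^+,\label{eq:beta}
\end{align}
where $z_i^k[t]=\tilde\gamma_i^k[t]\,\mathbb I\{\gamma_i^k[t]>\bg\}$. This is the reset of \cite{calvo}, with the auxiliary variable taken large enough to return the multiplier exactly to zero. No queue multiplier exceeds
\begin{align}
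B=\bg+D .
\label{eq:B}
\end{align}
By (P1), a transmitting node has $\beta_i\le B-1$. Hence batteries of capacity $B$ are never overdrawn. This is the sizing rule of \cite[Prop.~1]{calvo}, and we call $B$ the battery capacity demanded by the policy.

\subsection{Stranded Packets}

The physical queue equals $\gamma_i^k[t]+\sum_{l<t}z_i^k[l]$. Thus $z_i^k[t]$ counts packets that remain in the queue but are no longer seen by the policy. Each reset strands between $\bg$ and $\bg+2D$ of them. We measure this effect by the rate
\begin{align}
\ell=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_{i,k}\E\bigl[z_i^k[t]\bigr]\le A .
\label{eq:loss}
\end{align}

\begin{remark}
Suppose that, at some node, an arrival of flow $k$ without a harvest has positive probability. In a run of $2B+1$ such slots, the node sends at most $B$ packets and its multiplier absorbs at most $B$, so a reset occurs. These runs have positive frequency. Hence $\ell>0$ for every threshold, and the physical queues grow linearly. This is at odds with the stability statement of \cite[Cor.~8]{calvo}, which we do not use.
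\end{remark}

Accordingly, let $B_\eta$ be the smallest value of \eqref{eq:B} for which $\ell\le\eta A$. Our goal is to determine $B_\eta$.

For a bounded process $x[t]$, we write $\av{x}$ for the limit of $\frac1T\sum_{t<T}\E[x[t]]$. The limit is taken along a fixed sequence of horizons that attains \eqref{eq:loss} and along which all the averages used below converge. Such averages are invariant under time shifts. In particular, the increments of a bounded process average to zero.

\section{The Network as a Resistive Circuit}
\label{sec:circuit}

The following heuristic motivates our definitions. Suppose that the queue differential across node $i$ is held at a value $x$. After a complete recharge, the node sends $x$ packets and then stops, because $\beta_i$ has cancelled the pressure. If recharges are infrequent, its rate is about $p_ix$. This is the current through a resistance $1/p_i$ under a voltage $x$. The same mechanism makes a switched capacitor behave as a resistor \cite{maxwell}. In the actual network the differentials fluctuate as much as the batteries do, and the proofs make no assumption that they are constant.

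For a general harvest distribution and $x,u\ge0$, define
\begin{align}
\psi_i(x)&=\E\Bigl[x^2-\bigl([x-e_i[t]]^+\bigr)^2\Bigr],\\
\Pi_i(u)&=\sup_{x\ge0}\,\{2ux-\psi_i(x)\}.
\label{eq:nodepower}
\end{align}
We call $\Pi_i(u)$ the power dissipated by node $i$ at current $u$. It is nondecreasing in $u$. Since $\psi_i(x)\le p_ix^2$, we have $\Pi_i(u)\ge u^2/p_i$, with equality for complete recharges. If all harvests have the same finite size, equality holds for $u$ up to the mean harvest, and $\Pi_i(u)=\infty$ beyond it. By the Cauchy--Schwarz inequality,
\begin{align}
\sum_iu_i\le\Bigl(P\sum_i\Pi_i(u_i)\Bigr)^{1/2}.
\label{eq:cs}
\end{align}

A \emph{routing} of a demand $\bd=\{d_i^k\}\ge0$ consists of link rates $\sigma_{ij}^k\ge0$ such that $\sum_j\sigma_{ij}^k-\sum_j\sigma_{ji}^k=d_i^k$ away from the destinations of flow $k$, with no rate leaving those destinations. Its loads $u_i=\sum_{j,k}\sigma_{ij}^k$ must satisfy $u_i\le1$. We write $|\bd|=\sum_{i,k}d_i^k$ and
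\begin{align}
\Pi(\bd)=\min_{\text{routings of }\bd}\ \sum_i\Pi_i(u_i),
\end{align}
with $\Pi(\bd)=\infty$ if there is no routing.

When there is a single flow, a \emph{unit flow} from $v$ is a routing of a unit demand at $v$. We denote its link rates by $\phi_{ij}$ and its loads by $\phi_i$. In analogy with Thomson's principle \cite[Ch.~2]{lyons}, the effective resistance from $v$ to the destinations is
\begin{align}
R_v=\min_{\text{unit flows from }v}\ \sum_i\frac{\phi_i^2}{p_i},
\label{eq:R}
\end{align}
and $R_{\max}=\max_vR_v$. The constraint $\phi_i\le1$ does not affect this minimum, since it holds once cycles are removed. Hence, for complete recharges, a demand $d\le1$ at $v$ has power $d^2R_v$. The minimizer in \eqref{eq:R} satisfies
\begin{align}
1\le\sum_i\phi_i\le\sqrt{PR_v}.
\label{eq:hops}
\end{align}

\section{Threshold Analysis}
\label{sec:analysis}

In this section, we relate the threshold to the circuit. Only (P1) and (P2) are used, so every statement holds for both policies.

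\subsection{Power Bounds}

We start with a balance between the power supplied by the arrivals and the power dissipated. Define
\begin{align*}
W&=\sum_{i,k}\av{a_i^k[t]\gamma_i^k[t]}, &
S&=\sum_{i,j,k}\av{r_{ij}^kh_{ij}^k},\\
X_i&=\av{\tilde\beta_i[t]^2-\beta_i[t+1]^2}, &
U&=\sum_i\av{r_i},
\end{align*}
and $X=\sum_iX_i$. Note that $S\ge0$ and $W\le BA$. For i.i.d.\ inputs, $W=\sum_{i,k}a_i^k\av{\gamma_i^k}$.

\begin{lemma}[Balance]
\label{lem:balance}
For stationary inputs,
\begin{align}
\bg\ell+2S+X\le 2W+DA+\kappa U .
\label{eq:balance}
\end{align}
Moreover, any routing of a demand $\bd$, with loads $u_i$, satisfies
\begin{align}
\sum_{i,k}d_i^k\av{\gamma_i^k}\le S+U+\sum_iu_i\av{\beta_i}.
\label{eq:compare}
\end{align}
\end{lemma}
\begin{proof}
Fix a queue and write $\tilde\gamma=\gamma+I-O$, where $I\le D$ packets enter and $O\le1$ leave. One of $\gamma[t+1]$ and $z[t]$ equals $\tilde\gamma[t]$, and the other is zero. Therefore
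\begin{align*}
\gamma[t+1]^2+z[t]^2\le\gamma[t]^2+2\gamma[t](I-O)+DI+O .
\end{align*}
We sum over all queues, average, and use $z^2\ge\bg z$. Packets enter queues at total rate at most $A+U$ and leave them at rate $U$, so
\begin{align}
\bg\ell+2\sum_{i,j,k}\av{r_{ij}^k(\gamma_i^k-\gamma_j^k)}
\le2W+DA+(D+1)U .
\label{eq:queuebalance}
\end{align}
The sum on the left equals $S+\sum_i\av{r_i\beta_i}$. Also, $\tilde\beta_i^2-\beta_i^2=2r_i\beta_i+r_i$ gives $X=2\sum_i\av{r_i\beta_i}+U$. Substituting yields \eqref{eq:balance}.

For the second claim, flow conservation and \eqref{eq:pressure} give
\begin{align*}
\sum_{i,k}d_i^k\gamma_i^k=\sum_{i,j,k}\sigma_{ij}^k(\gamma_i^k-\gamma_j^k)\le\sum_iu_i(H_i+\beta_i).
\end{align*}
By (P1) and (P2), the conditional mean of $\sum_{j,k}r_{ij}^k(h_{ij}^k+1)$ given the multipliers is at least $H_i$. Hence $\sum_i\av{H_i}\le S+U$, and \eqref{eq:compare} follows from $u_i\le1$.
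\end{proof}

The next result shows that the arrivals must supply the power needed by the traffic that is delivered.

\begin{theorem}[Lower Power Bound]
\label{thm:lower}
For stationary inputs, there is a demand $0\le\bd\le\ba$ with $|\bd|=A-\ell$ such that
\begin{align}
\sqrt{\Pi(\bd)}\le\sqrt{2W+DA}+\kappa\sqrt P .
\label{eq:lower}
\end{align}
\end{theorem}
\begin{proof}
Let $Y_i=\min\{\tilde\beta_i,e_i\}$ be the energy accepted by the battery in a slot. By \eqref{eq:beta}, $\av{Y_i}=\av{r_i}$ and $\av{Y_i^2}\le X_i$. Since $Y_i\le e_i$, for every $x\ge0$ we have
\begin{align*}
2xY_i-Y_i^2=x^2-(x-Y_i)^2\le x^2-\bigl([x-e_i]^+\bigr)^2 .
\end{align*}
Averaging gives $2x\av{r_i}-\psi_i(x)\le X_i$, and so $\Pi_i(\av{r_i})\le X_i$. Then \eqref{eq:cs} gives $U\le\sqrt{PX}$, and \eqref{eq:balance} implies
\begin{align*}
X\le2W+DA+\kappa\sqrt{PX}.
\end{align*}
Solving this quadratic inequality shows that $\sqrt X$ is at most the right side of \eqref{eq:lower}.

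By \eqref{eq:gamma}, the rates $\av{r_{ij}^k}$ form a flow with supplies $a_i^k$, from which $\av{z_i^k}$ is withdrawn at node $i$. Decompose it into paths and cycles, and keep only the paths that end at a destination. The result is a routing of some $\bd\le\ba$ with $|\bd|=A-\ell$ and loads at most $\av{r_i}$. Hence $\Pi(\bd)\le X$.
\end{proof}

\begin{remark}
This proof uses only that transmissions have positive pressure. It still applies if nodes have batteries smaller than $B$ and remain silent when empty. For that modified policy, it bounds the threshold and the source backlog, but not the battery.
\end{remark}

\begin{theorem}[Upper Power Bound]
\label{thm:upper}
For i.i.d.\ inputs and every demand $\bd\ge0$,
\begin{multline}
\bg\ell+2\sum_{i,k}(d_i^k-a_i^k)\av{\gamma_i^k}\\
\le\bigl(\sqrt{\Pi(\bd)}+\kappa\sqrt P\bigr)^2+DA .
\label{eq:upper}
\end{multline}
\end{theorem}
\begin{proof}
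Assume that $\Pi(\bd)<\infty$, and let $u_i$ be the loads of an optimal routing. Add twice \eqref{eq:compare} to \eqref{eq:balance}. Since $\kappa+2\le2\kappa$ and $\beta_i\le\tilde\beta_i$, the left side of \eqref{eq:upper} is at most $DA+\sum_iZ_i$, where
\begin{align}
Z_i=2u_i\av{\tilde\beta_i}+2\kappa\av{r_i}-X_i .
\label{eq:Z}
\end{align}
Let $m_i(x)=\E[\min\{x,e_i[t]\}]=\psi_i'(x)/2$. The harvest $e_i[t]$ is independent of $\tilde\beta_i[t]$, so $X_i=\av{\psi_i(\tilde\beta_i)}$ and $\av{r_i}=\av{Y_i}=\av{m_i(\tilde\beta_i)}$. The function $m_i$ is $p_i$-Lipschitz. Thus, for $x\ge0$ and $y=[x-\kappa]^+$,
\begin{align*}
\psi_i(x)-\psi_i(y)&=2\int_0^\kappa m_i\bigl([x-\xi]^+\bigr)\,d\xi\\
&\ge2\kappa m_i(x)-\kappa^2p_i .
\end{align*}
Using $x\le y+\kappa$ and $2u_iy-\psi_i(y)\le\Pi_i(u_i)$, we obtain
\begin{align*}
2u_ix+2\kappa m_i(x)-\psi_i(x)\le\Pi_i(u_i)+2\kappa u_i+\kappa^2p_i .
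\end{align*}
The right side therefore bounds $Z_i$. Summing over $i$ and applying \eqref{eq:cs} gives \eqref{eq:upper}.
\end{proof}

To compare the two theorems, let $\Pi_\eta$ be the minimum of $\Pi(\bd)$ over all $0\le\bd\le\ba$ with $|\bd|\ge(1-\eta)A$. The power per packet, $\Pi_\eta/A$, then determines the threshold up to a factor of order $1/\eta$ and a factor of three in the stranded fraction.

\begin{corollary}[General Networks]
\label{cor:general}
Let the inputs be i.i.d., let $0<\eta\le1/2$, and assume that $100\kappa^2P\le\Pi_\eta<\infty$. Then
\begin{align*}
\ell\le\eta A\quad&\Longrightarrow\quad B\ge\frac{\Pi_\eta}{4A},\\
\bg\ge\frac{2\Pi_\eta}{\eta A}\quad&\Longrightarrow\quad\ell\le3\eta A .
\end{align*}
\end{corollary}
\begin{proof}
Let $\bd$ attain $\Pi_\eta$. By \eqref{eq:cs}, $A/2\le|\bd|\le\sqrt{P\Pi_\eta}$, so $DA\le\Pi_\eta/5$. If $\ell\le\eta A$, Theorem \ref{thm:lower} gives $0.81\,\Pi_\eta\le2BA+DA$, which proves the first claim. Theorem \ref{thm:upper} applied to $\bd$ gives
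\begin{align*}
\bg\ell\le2\eta A(\bg+D)+1.21\,\Pi_\eta+DA\le2\eta A\bg+2\Pi_\eta ,
\end{align*}
which proves the second.
\end{proof}

For complete recharges, $\Pi_\eta/P$ is a weighted mean of $(u_i/p_i)^2$, and $u_i/p_i$ is the number of packets that node $i$ forwards per harvest. The hypothesis asks that this number be at least $10\kappa$ in the root mean square sense.

Complete recharges need not be independent over time. The next result covers, for example, periodic recharges with $\omega=1$.

\begin{proposition}[Ergodic Recharges]
Suppose that each node $i$ is completely recharged at the times of a stationary ergodic process of rate $p_i$, whose gaps have mean square at most $\omega/p_i^2$. Let the arrivals be i.i.d.\ and independent of the recharges. Then \eqref{eq:upper} holds with $\omega\Pi(\bd)$ in place of $\Pi(\bd)$.
\end{proposition}
\begin{proof}
Only the bound on \eqref{eq:Z} changes. Consider a gap of $T$ slots that ends with a recharge, in which the node sends $Y$ packets. Over this gap, the bounded process averaged in \eqref{eq:Z} sums to at most
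\begin{align*}
2(u_iT+\kappa)Y-Y^2\le(u_iT+\kappa)^2 .
\end{align*}
Gaps occur at rate $p_i$ and have mean $1/p_i$. The ergodic theorem and Fatou's lemma then give $Z_i\le\omega u_i^2/p_i+2\kappa u_i+\kappa^2p_i$. We conclude as before, since $\omega\ge1$.
\end{proof}

\subsection{Exponential Decay}

Theorem \ref{thm:upper} shows that $\ell$ decays as $1/\bg$. We now prove exponential decay for a single flow, which may have many sources. Suppose that the traffic of each source $v$ is routed along a unit flow $\phi^v$, so that the loads are $u_i=\sum_va_v\phi_i^v$. Define
\begin{align}
V_0&=\kappa\bigl(P+P/A+\sqrt{PR_{\max}}\bigr),\label{eq:V0}\\
V&=\max\Bigl\{V_0,\ \max_{v:\,a_v>0}\sum_i\phi_i^v\Bigl(1+\frac{u_i}{p_i}\Bigr)\Bigr\}.\label{eq:V}
\end{align}
The sum in \eqref{eq:V} is the mean voltage drop along the routes of $v$, plus their mean number of hops. The correction $V_0$ stays bounded when all the $p_i$ are scaled down by a common factor, whereas the voltages grow.

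\begin{theorem}[Exponential Decay]
\label{thm:exp}
Consider a single flow with i.i.d.\ inputs and complete recharges. Assume that every node has a path to a destination, and that the loads above satisfy $u_i\le1/2$. Then
\begin{align}
\ell\le2A\exp\Bigl(-\frac{\bg}{600\,\kappa V}\Bigr).
\label{eq:exp}
\end{align}
\end{theorem}

We prove this through two lemmas, under the hypotheses of the theorem. Let $\theta=1/(300\kappa V)$, so that
\begin{align}
\kappa^2\theta\bigl(P+P/A+\sqrt{PR_{\max}}\bigr)\le1/300 .
\label{eq:theta}
\end{align}
By \eqref{eq:hops}, this implies $\kappa^2\theta\le1/300$. Define
\begin{align*}
F_i&=\exp(\theta\gamma_i), & g_i&=\max_{j\in\mathcal N_i}[\gamma_i-\gamma_j]^+,\\
\chi(x)&=[1-e^{-\theta x}]^+, & J_i&=r_iF_i\,\chi(g_i-\kappa).
\end{align*}
Let $\rho_i$ be the average number of resets per slot at node $i$, and set $\rho=\sum_i\rho_i$ and $J=\sum_i\av{J_i}$.

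The first lemma is an exponential version of the balance. Simultaneous transmissions to one node can increase $\sum_iF_i$, but only if their differentials are small. In that case the senders' batteries are nearly full, so the increase can be charged to their last recharge.

\begin{lemma}
\label{lem:drift}
We have
\begin{multline}
\frac{\rho}{\theta}\bigl(e^{\theta\bg}-1\bigr)+J\\
\le e^{1/20}\Bigl(\sum_va_v\av{F_v}+2\kappa^2\theta\sum_ip_i\av{F_i}\Bigr).
\label{eq:drift}
\end{multline}
\end{lemma}
\begin{proof}
Let $\vartheta=1-e^{-\theta}\le\theta$ and $c(\beta)=1+2\kappa\theta\vartheta[\kappa-\beta]^+$. Then $1\le c(\beta)\le e^\theta$. We follow the bounded quantity $\sum_ic(\beta_i)F_i$ through one slot, in four stages.

First, each sender removes its packet and increments $\beta_i$. This lowers the sum by at least $\vartheta F_i(1+2\kappa\theta\,\mathbb I\{\beta_i<\kappa\})$.

Second, forwarded and new packets are added one at a time. A packet added at $j$ raises that multiplier to at most $\gamma_j+D$, and so raises the sum by at most $\vartheta e^{\theta(D+1)}F_j$. If it was sent by $i$, then $\gamma_j\le\gamma_i-g_i+1$ by (P1). Hence the net decrease due to a transmission of $i$ is at least
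\begin{align*}
\vartheta F_i\bigl(1-e^{-\theta(g_i-\kappa)}+2\kappa\theta\,\mathbb I\{\beta_i<\kappa\}\bigr).
\end{align*}
If $g_i>\kappa$, this is at least $\vartheta J_i$. If $g_i\le\kappa$, then $\beta_i<\kappa$ by (P1), and the expression is nonnegative because $e^{\theta\kappa}\le1+2\kappa\theta$. So it is again at least $\vartheta J_i$.

Third, a recharge at $i$ raises the sum by at most $2\kappa^2\theta\vartheta e^{\theta D}F_i$. Fourth, each reset lowers it by at least $e^{\theta\bg}-1$.

The arrivals and recharges are independent of the $F_i$ at the start of the slot, and the total change averages to zero. Dividing by $\vartheta$ and using $\theta(D+1)\le1/20$ gives \eqref{eq:drift}.
\end{proof}

The second lemma shows that large multipliers force either dissipation or resets. Set
\begin{align}
Q=e^{1/20}J+\frac{\rho\,e^{\theta B}}{20\,\theta}.
\end{align}

\begin{lemma}
\label{lem:flow}
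Let a demand $\bd$ be routed along unit flows $\phi^v$, with loads $y_i=\sum_vd_v\phi_i^v\le3/4$. Suppose that
\begin{align}
\kappa\theta\sum_i\phi_i^v\Bigl(1+\frac{2y_i}{p_i}\Bigr)\le\frac1{100}
\label{eq:flowcond}
\end{align}
whenever $d_v>0$. Then $\sum_vd_v\bigl(0.95\av{F_v}-1\bigr)\le Q$.
\end{lemma}
\begin{proof}
Fix a node $i$ and an integer $n\ge1$. Suppose that $g_i[t]>2\kappa n$, and that during slots $t,\dots,t+n-1$ the node is recharged at least once and is never reset. In each of these slots $\gamma_i$ falls by at most one, and the multiplier of a neighbor rises by at most $D$. Hence
\begin{align*}
g_i[t+n]\ge g_i[t]-(D+1)n,\qquad\beta_i[t+n]\le n-1 .
\end{align*}
Thus $H_i[t+n]\ge2$, the node transmits by (P2), and
\begin{align*}
J_i[t+n]\ge e^{-\theta n}F_i[t]\,\chi(g_i[t]-2\kappa n).
\end{align*}
This inequality is trivial if $g_i[t]\le2\kappa n$. If a reset does occur in the window, we use $F_i\chi\le e^{\theta B}$ instead. The recharges in the window are independent of the state at time $t$. Averaging over $t$, we therefore obtain
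\begin{multline}
\bigl(1-(1-p_i)^n\bigr)\av{F_i\,\chi(g_i-2\kappa n)}\\
\le e^{\theta n}\av{J_i}+n\rho_ie^{\theta B}.
\label{eq:window}
\end{multline}

Now take $n_i=\lceil2y_i/p_i\rceil$. Since $y_i\le3/4$, we have $1-(1-p_i)^{n_i}\ge1-e^{-2y_i}\ge y_i$. Let $\mathcal I$ be the set of nodes with $y_i>0$ and $\theta n_i\le1/20$. Summing \eqref{eq:window} over this set gives
\begin{align}
\sum_{i\in\mathcal I}y_i\av{F_i\,\chi(g_i-2\kappa n_i)}\le Q .
\label{eq:sumwindow}
\end{align}

Next, fix $v$ with $d_v>0$, and let $\hat F_i=\min\{F_i,F_v\}$. This equals one at the destinations, and $\hat F_j\ge e^{-\theta g_i}\hat F_i$ for $j\in\mathcal N_i$. By flow conservation,
\begin{align*}
F_v-1=\sum_{i,j}\phi_{ij}^v(\hat F_i-\hat F_j)\le\sum_i\phi_i^v\hat F_i\,\chi(g_i).
\end{align*}
For $i\in\mathcal I$ we use $\chi(g_i)\le\chi(g_i-2\kappa n_i)+2\kappa\theta n_i$, which holds because $\chi$ is $\theta$-Lipschitz. Any other node with $\phi_i^v>0$ has $\chi(g_i)\le1\le20\theta n_i\le5\kappa\theta n_i$. By \eqref{eq:flowcond}, $5\kappa\theta\sum_i\phi_i^vn_i\le1/20$. Hence
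\begin{align*}
F_v-1\le\sum_{i\in\mathcal I}\phi_i^vF_i\,\chi(g_i-2\kappa n_i)+\frac{F_v}{20}.
\end{align*}
It remains to multiply by $d_v$, sum over $v$, average, and apply \eqref{eq:sumwindow}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
We bound the two terms on the right of \eqref{eq:drift} with Lemma \ref{lem:flow}. First, take $\bd=\frac32\ba$ with the given unit flows. The loads are at most $3/4$, and the left side of \eqref{eq:flowcond} is at most $3\kappa\theta V=1/100$. Thus
\begin{align*}
0.95\sum_va_v\av{F_v}\le\tfrac23Q+A .
\end{align*}

Second, place the demand $d=40\kappa^2\theta P\le3/4$ at a single node $v$, and route it along the minimizer in \eqref{eq:R}. By \eqref{eq:hops} and \eqref{eq:theta}, the left side of \eqref{eq:flowcond} is at most
\begin{align*}
\kappa\theta\sqrt{PR_v}+80\kappa^3\theta^2PR_v\le\frac1{300}+\frac{80}{300^2}<\frac1{100}.
\end{align*}
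So $0.95\av{F_v}\le Q/d+1$ for every $v$. By \eqref{eq:theta} again,
\begin{align*}
0.95\cdot2\kappa^2\theta\sum_ip_i\av{F_i}\le\frac Q{20}+\frac A{150}.
\end{align*}

Together, these bounds show that the right side of \eqref{eq:drift} is at most $0.8\,Q+1.2A$. Since $\theta D\le1/20$, we have $0.8\,Q\le J+0.05\,\rho e^{\theta\bg}/\theta$. The term $J$ cancels, leaving
\begin{align*}
\rho\bigl(0.95\,e^{\theta\bg}-1\bigr)\le1.2A\theta .
\end{align*}
Suppose that $\theta\bg\ge1$. Then $\rho\le2.4A\theta e^{-\theta\bg}$, and each reset strands at most $\bg+2D\le1.1\bg$ packets. Using $xe^{-x/2}\le2/e$,
\begin{align*}
\ell\le2.64A\,\theta\bg\,e^{-\theta\bg}\le2Ae^{-\theta\bg/2},
\end{align*}
which is \eqref{eq:exp}. If $\theta\bg<1$, then \eqref{eq:exp} follows from $\ell\le A$.
\end{proof}

\section{Battery Dimensioning}
\label{sec:dimension}

We now turn the preceding bounds into battery sizes. Throughout this section, the inputs are i.i.d.\ and the recharges are complete.

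\subsection{Ohm's Law}

Consider a single source $s$ of rate $a$, in a network where every node has a path to a destination. Write $R=R_s$ and $\varepsilon=V_0/(aR)$. On any fixed network, $\varepsilon\to0$ as the recharge probabilities are scaled down to zero.

\begin{theorem}[Ohm's Law]
\label{thm:ohm}
Let $a\le1/2$, $0<\eta\le1/2$ and $\varepsilon\le1/20$. Under either policy, every threshold with $\ell\le\eta a$ gives
\begin{align}
\frac{(1-\eta)^2-3\varepsilon}{2}\le\frac{\av{\gamma_s}}{aR}\le2+3\varepsilon .
\label{eq:ohm1}
\end{align}
Furthermore,
\begin{align}
\frac1{20}\le\frac{B_\eta}{aR}\le\min\Bigl\{\frac2\eta,\ 631\,\kappa\ln\frac2\eta\Bigr\}.
\label{eq:ohm2}
\end{align}
\end{theorem}
\begin{proof}
By \eqref{eq:hops} and \eqref{eq:V0}, $\kappa\sqrt P\le\varepsilon a\sqrt R$ and $D+1\le\kappa\le\varepsilon aR$. A demand $d\le1$ at $s$ has power $d^2R$, and $W=a\av{\gamma_s}$. Theorem \ref{thm:lower}, and Theorem \ref{thm:upper} with $d=2a$, then give
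\begin{align*}
(1-\eta-\varepsilon)^2-\varepsilon\le\frac{2\av{\gamma_s}}{aR}\le(2+\varepsilon)^2+\varepsilon .
\end{align*}
This implies \eqref{eq:ohm1}, and also the left side of \eqref{eq:ohm2} because $\gamma_s\le B$.

Theorem \ref{thm:upper} with $d=a$ gives $\bg\ell\le1.2\,a^2R$, so the threshold $\lceil1.2\,aR/\eta\rceil$ suffices. For the minimizer in \eqref{eq:R}, we have $V\le(1+\varepsilon)aR$ by \eqref{eq:hops}. By Theorem \ref{thm:exp}, the threshold $\lceil630\,\kappa aR\ln(2/\eta)\rceil$ also suffices. Adding $D$ to each of these proves the right side of \eqref{eq:ohm2}.
\end{proof}

\begin{remark}
The logarithm in \eqref{eq:ohm2} cannot be removed in general. Let the arrivals be independent of the recharges, and let $p_s\le1/2$. In a gap of $T$ slots between its recharges, the source strands all but at most $2B$ of its arrivals. Since $T$ is geometric, Jensen's inequality and the renewal-reward theorem give
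\begin{align*}
\ell\ge p_s\,\E\bigl[[aT-2B]^+\bigr]\ge a(1-p_s)^{\lceil2B/a\rceil}.
\end{align*}
Hence $B_\eta\ge a\ln(1/\eta)/(6p_s)$. When $p_sR$ and $\kappa$ are bounded, this matches \eqref{eq:ohm2} up to a constant, uniformly in $\eta$.
\end{remark}

\subsection{Lines and Lattices}

Let $p_i=p\le a\le1/2$ for all $i$, and fix $\bar a$ and $\eta\le1/2$. As a benchmark, the best policy needs batteries of order $a/p$, whatever the topology. Indeed, a source with a battery of capacity $b$ sends at most $b$ packets per recharge, so $b\ge(1-\eta)a/p$ is necessary. Conversely, take $b=\lceil2a/p\rceil$, route along one path, and let each node transmit in the $b$ slots that follow a recharge. Each node is then offered service at rate $1-(1-p)^b>a$, so traffic is delivered at the full rate $a$.

Now consider a line of $L$ hops, with one-way or two-way links and the source at one end. Here $R=L/p$ and $\varepsilon\le3\kappa p/a$. So if $a\ge60\kappa p$, Theorem \ref{thm:ohm} gives $B_\eta=\Theta(La/p)$, uniformly in $L$.

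On other graphs the number of hops is a poor guide. For two-way links, $\sum_j\phi_{ij}^2\le\phi_i^2\le\Delta\sum_j\phi_{ij}^2$. Hence $pR$ is within a factor $\Delta$ of the usual effective resistance with unit resistors on the edges. Take the lattice $\{-n,\dots,n\}^m$, with the source at the center and the boundary nodes as destinations. The edge resistance has order $n$ for $m=1$, order $\log n$ for $m=2$, and order one for $m=3$ \cite[Ch.~2]{lyons}. Once $p$ is small enough that $\varepsilon\le1/20$, a condition that depends on $n$ when $m\ge2$, we obtain
\begin{align}
B_\eta=\frac ap\cdot
\begin{cases}
\Theta(n), & m=1,\\
\Theta(\log n), & m=2,\\
\Theta(1), & m=3.
\end{cases}
\end{align}
In all three cases every route has at least $n$ hops. The orders are the same for SBP-EH and SSBP-EH.

\subsection{An Exponential Price}

The resistance arises because a linear price is already substantial at ordinary battery levels, and these prices add up along a route. This suggests exponential prices, which are classical in online routing \cite{awerbuch} and were applied to renewable energy in \cite{lin}.

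We allow any number of flows again. Let $b\ge1$ be such that $\ba$ has a routing with loads $u_i\le bp_i$. Any policy that delivers all the traffic with batteries of capacity $b$ provides such a routing, through its average link rates.

\begin{proposition}[Exponential Price]
\label{prop:price}
In either policy, replace $\beta_i$ in \eqref{eq:pressure} by $\tau(\beta_i)=\lfloor(1+1/b)^{\beta_i}\rfloor-1$. Then batteries of capacity $\lceil(b+1)\ln(\bg+D+1)\rceil$ are never overdrawn, and
\begin{align}
\bg\ell\le DA+(D+7)N .
\end{align}
\end{proposition}
\begin{proof}
Let $\alpha=1+1/b$. A transmission requires $\tau(\beta_i)\le\bg+D-1$, and thus $\alpha^{\beta_i}<\bg+D+1$. The first claim follows from $\ln\alpha\ge1/(b+1)$.

A transmission raises $\alpha^{\beta_i}$ by $\alpha^{\beta_i}/b$, and a recharge returns it to one. Hence
\begin{align*}
u_i\av{\tau(\beta_i)}&\le bp_i\av{\alpha^{\tilde\beta_i}-1}=\av{r_i\alpha^{\beta_i}}\\
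&\le\av{r_i\tau(\beta_i)}+2\av{r_i}.
\end{align*}
The pressures are still integers, so \eqref{eq:compare} holds with $\tau(\beta_i)$ in place of $\beta_i$. Taking $\bd=\ba$ gives
\begin{align*}
W\le\sum_{i,j,k}\av{r_{ij}^k(\gamma_i^k-\gamma_j^k)}+3U .
\end{align*}
We substitute this in \eqref{eq:queuebalance}, which does not involve the price, and use $U\le N$.
\end{proof}

Since $A\le N$, the threshold $\lceil(2D+7)N/(\eta A)\rceil$ strands at most a fraction $\eta$ of the traffic. It does not depend on the recharge probabilities, and the batteries it requires have capacity $O\bigl(b\log(DN/(\eta A))\bigr)$. On the line, for fixed $a$ and $\eta$, the factor $L$ is thereby reduced to $O(\log L)$. Unlike the original policies, this one must be given the value of $b$.

\section{Conclusions}
\label{sec:conclusions}

We have shown that the linear battery price of SBP-EH and SSBP-EH makes each node act as a resistor. When nodes forward many packets per harvest, the reset threshold is governed by the power per packet of the resulting circuit, and so is the battery that the policies demand. For a single source with complete recharges this quantity is $aR$, and the stranded fraction decays exponentially beyond a degree-dependent multiple of it. An exponential price removes the dependence on the resistance at a logarithmic cost.

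The results concern zero routing weights, and we have not optimized the constants. The lower bound is uninformative when nodes forward only a few packets per harvest, where the bounded phase found in \cite{stolyar} suggests different behavior. We also leave open whether Theorem \ref{thm:exp} extends to several flows.

\end{document}
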